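# Exact Approximation Ratios for Contextual Budget Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Food rescue platforms must decide how many volunteers to notify for each region, and which ones, knowing that notifications wear volunteers out. Tang, Raman, Fang and Shi model this problem as Contextual Budget Bandit and prove that their fast heuristic, COcc, has asymptotic approximation ratio at most $5/6$. We show that the ratio is $0$. It remains $0$ when the budget allocation is optimized exactly, even with two contexts and three types of volunteers. To repair this, we design the Pacing policy, which uses the same linear program (LP) but replaces the index. When contexts affect volunteers only through notifications, Pacing earns at least $(2\sqrt2-2)(1-B^{-1/2}-B^{-1})$ times the LP upper bound, where $B$ is the total budget. No policy can improve the constant $2\sqrt2-2\approx0.828$. We also determine the exact constants, $1-1/e$ or $0$, when contexts influence recovery or idle dropout.

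## 1 Introduction

A food rescue platform relies on volunteers to carry donations to recipients, and it recruits them by sending notifications. A notification may complete today's rescue but leave the volunteer unresponsive tomorrow. Tang et al. [2025] capture this trade-off with Contextual Budget Bandit (CBB). This is a restless bandit in which each round has a random context, such as the region of the rescue, and each context has its own notification budget.

Their Contextual Occupancy Index policy (COcc) reads both the budgets and a ranking of the volunteers from an LP. They prove that its asymptotic approximation ratio is at most $5/6$, and they attribute the loss to the budgets. Their Branch And Bound and Mitosis algorithms therefore keep the ranking and search for better budgets. They give no lower bound on the ratio of any of these algorithms to the optimal policy.

We determine how much each of the two ingredients can lose. When contexts affect volunteers only through notifications, the LP's budgets cost at most about 17.2% of the optimum in large systems. The ranking can cost almost everything.

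Our contributions are as follows. (1) We lower the $5/6$ bound to $0$ and extend it to every budget allocation, which covers Branch And Bound and Mitosis (Theorem 1). (2) We design Pacing, a polynomial-time policy with a constant-factor guarantee. The guarantee holds for finite, fully heterogeneous instances and does not depend on the number of arms, the number of contexts or any mixing time (Theorem 2). (3) We prove that its constants are the best possible against the LP, and the best possible against the optimal policy for any rule that keeps the LP's budgets (Theorem 3). (4) We show that the guarantee holds for each context separately, which yields a fairness guarantee (Section 5).

## 2 Related Works

**Contextual restless bandits.** Without contexts, index policies attain the LP bound asymptotically under a global attractor condition [Weber and Weiss, 1990]. Chen and Hou [2024] add a global Markov context and derive an index policy by dual decomposition. Gurushankar [2026] proves asymptotic optimality of an index policy for a related assignment problem. In her scaling the number of arrivals per round also grows, so the contexts average out. In CBB one context is shared by all arms, and its randomness survives in the limit.

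The closest work is Tang et al. [2025], from which we borrow two ideas. Our forecast recursion is their mean-field recursion with a cap on each arm. Our instance for $2\sqrt2-2$ is their $5/6$ instance with a different context probability. Our main technical work is to prove that no instance in the class is worse.

**Volunteer notification and reusable resources.** Constant-factor LP roundings are known for volunteer notification [Manshadi and Rodilitz, 2022], matching with reusable resources [Dickerson et al., 2021] and contextual blocking bandits [Basu et al., 2021]. These results use different models and relaxations, and they do not choose budgets. Rescaling an LP probability by the probability that a resource is available is a standard device, found in the first two papers and in Alaei [2014]. We condition that probability on the history of contexts.

**Simulation-based policies.** Guiding real arms by coupled, independent virtual arms is the idea of Follow-the-Virtual-Advice [Hong et al., 2023]. Related simulated or fluid guides appear in Feng et al. [2025] and Goyal et al. [2020]. Our shadow arms follow this approach. One step of our analysis equates stationary second moments, in the manner of Kingman [1962].

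## 3 Preliminary Background

We recall the definitions of Tang et al. [2025]. A CBB has $N$ arms, each active ($s_i=1$) or inactive ($s_i=0$). In round $t$ a context $k^t\in[K]$ is drawn independently, with $\Pr[k^t=k]=f_k>0$. The policy sees the context and the states, and it chooses actions $a_i\in\{0,1\}$. Arm $i$ earns $r_i(s_i,a_i;k)$ and moves, independently of the other arms, according to $P_i[s\to s'\mid a,k]$.

A policy satisfies the *Contextual Budget Constraint* if it commits to integers $\vec B=(B_k)$ with $\sum_kf_kB_k\le B$ and pulls at most $B_k$ arms whenever the context is $k$. Let $\mathrm{Reward}^{\text{CBC-OPT}}$ be the best long-run average reward of such a policy. For fixed $\vec B$ the problem is a finite MDP, so allowing memory and randomization does not change this benchmark [Puterman, 1994]. Our lower bounds on average rewards hold for the $\liminf$ and our upper bounds for the $\limsup$, from every initial state.

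The *occupancy-measure LP* maximizes reward over stationary frequencies $\mu_i(s,a;k)$, subject to at most $B$ pulls per round on average. Its value $\mathrm{Reward}^{\mathrm{LP}}$ is an upper bound on $\mathrm{Reward}^{\text{CBC-OPT}}$. An optimal solution $\mu^\star$ defines the *Contextual Occupancy Index*
$$\frac{\mu_i^\star(s,1;k)}{\mu_i^\star(s,0;k)+\mu_i^\star(s,1;k)}\;r_i(s,1;k).$$
We write $\mathrm{Reward}(\vec B)$ for the reward of pulling the $B_k$ arms of highest index. It will not matter how ties are broken or whether arms of index zero are pulled. COcc uses the budgets $B_k^{\mathrm{LP}}=f_k^{-1}\sum_{i,s}\mu_i^\star(s,1;k)$, rounded down. Branch And Bound and Mitosis search for the $\vec B$ that maximizes $\mathrm{Reward}(\vec B)$.

The *$\rho$-scaled* instance has $\rho$ copies of each arm of a base instance and budget $\rho B$. Asymptotic ratios refer to $\rho\to\infty$. As in the proof of the $5/6$ bound, the base budget may be fractional, and the copies inherit the LP solution of the base instance.

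## 4 Pacing for Contextual Budget Bandit

We first describe the volunteer dynamics and show that the index fails on them. We then introduce Pacing and prove that its guarantee is tight.

### 4.1 The Volunteer Model

**Definition 4.1 (Volunteer CBB).** In context $k$, arm $i$ earns $r_{ik}\ge0$ if it is active and pulled, and $0$ otherwise. Its transitions are
$$P_i[0\to1\mid a,k]=q_{ik},\qquad P_i[1\to1\mid a,k]=1-h_{ik}-a\,p_{ik}.$$
Here $q_{ik}$ is the *recovery* probability, $h_{ik}$ is the *idle dropout* probability and $p_{ik}$ is the *fatigue* caused by a notification. All three are nonnegative, with $h_{ik}+p_{ik}\le1$, $q_{ik}+h_{ik}\le1$ and $\sum_kf_kq_{ik}>0$.

The condition $q_{ik}+h_{ik}\le1$ says that an active volunteer who is left alone is at least as likely to be active next round as an inactive one. The $5/6$ instance of Tang et al. has $h_{ik}=0$ and $q_{ik}=1$. Notifications that reactivate inactive volunteers are outside this model.

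Pulling an inactive arm has no effect, so we omit such pulls from the LP. Let $x_i$ be the probability that arm $i$ is active, and write $\mu_i(1,1;k)=f_ky_{ik}$. The LP becomes
$$
\begin{aligned}
\max\ &\sum_{i,k}f_kr_{ik}y_{ik}\\
\text{s.t. }&\sum_kf_kq_{ik}(1-x_i)=\sum_kf_k(h_{ik}x_i+p_{ik}y_{ik})\quad\forall i,\\
&0\le y_{ik}\le x_i\le1\quad\forall i,k,\qquad\sum_{i,k}f_ky_{ik}\le B.
\end{aligned}\tag{1}
$$
Every feasible solution has $x_i>0$. We set $\chi_{ik}=y_{ik}/x_i$ and $B_k^{\mathrm{LP}}=\sum_iy_{ik}$.

The best attainable fraction $\gamma$ of the LP value depends on which parameters may vary with the context. Each cell of Table 1 defines a class of arms. Rewards and fatigue are unrestricted in every cell.

| | $h_{ik}=0$ | $h_{ik}=h_i$ | $h_{ik}$ arbitrary |
|---|---|---|---|
| $q_{ik}=q_i$ | $2\sqrt2-2$ | $2\sqrt2-2$ | $1-1/e$ |
| $q_{ik}$ arbitrary | $1-1/e$ | $0$ | $0$ |

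*Table 1: The constant $\gamma$ for each class. Theorems 2 and 3 show that every entry is exact.*

### 4.2 The Contextual Occupancy Index and its Suboptimality

The index fails already in the smallest class, and no choice of budgets rescues it. The proof is in Appendix A.

**Theorem 1.** *For every $\zeta>0$ there is a base volunteer CBB with three arms, two contexts, $q_{ik}=q_i$, $h_{ik}=0$ and a unique LP optimum, whose $\rho$-scaled instances satisfy*
$$\limsup_{\rho\to\infty}\frac{\max_{\vec B}\mathrm{Reward}(\vec B)}{\mathrm{Reward}^{\text{CBC-OPT}}}\le\zeta.$$
*Hence COcc, Branch And Bound and Mitosis all have asymptotic approximation ratio $0$.*

The index places a valuable volunteer low in the ranking if the LP notifies her only rarely. Volunteers ranked above her may then be active more often than the LP planned, and they take her share of the budget.

### 4.3 The Pacing Policy

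To prevent this, we hold every arm to its own LP share $y_{ik}$. Pacing keeps two variables for each arm. The *shadow state* $\hat s_i\le s_i$ evolves as if the budget never blocked a pull. The *forecast* $X_i$ is the probability that the shadow is active, given the contexts so far. When the forecast exceeds $x_i$, Pacing slows the arm down.

> **Algorithm 1: Pacing**
>
> **Input:** budget $B\ge3$ and a feasible solution $(x,y)$ of (1).
>
> **Initialize:** $\delta=\frac1{2\sqrt B}+\frac1B$, $\ B_k=\lfloor(1-\delta)B_k^{\mathrm{LP}}+\delta B\rfloor$, and $\hat s_i=X_i=0$ for all $i$.
>
> **In each round, with context $k$:**
>
> 1. Independently *nominate* each arm with $\hat s_i=1$ with probability $\chi_{ik}\min(1,x_i/X_i)$. Let $\hat a_i$ indicate nomination.
> 2. Pull the $B_k$ nominees with the largest $r_{ik}$, or all nominees if there are fewer.
> 3. Let $\pi_i=P_i[s_i\to1\mid a_i,k]$ and $\hat\pi_i=P_i[\hat s_i\to1\mid\hat a_i,k]$. If arm $i$ is active in the next round, independently set $\hat s_i\gets1$ with probability $\hat\pi_i/\pi_i$. In all other cases set $\hat s_i\gets0$.
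> 4. Update the forecast:
> $$X_i\gets q_{ik}+(1-q_{ik}-h_{ik})X_i-p_{ik}\chi_{ik}\min(X_i,x_i).\tag{2}$$

After one LP solve, each round takes $O(N\log N)$ arithmetic operations. Let $R_k=f_k\sum_ir_{ik}y_{ik}$ be the LP reward of context $k$, and let $\kappa(B)=1-B^{-1/2}-B^{-1}$.

**Theorem 2.** *Consider a volunteer CBB with $B\ge3$ in which every arm belongs to a class of Table 1 with entry at least $\gamma$. Pacing satisfies the Contextual Budget Constraint, and its average reward from each context $k$ lies between $\gamma\kappa(B)R_k$ and $R_k$. In particular, for an optimal $(x,y)$,*
$$\mathrm{Reward}^{\mathrm{Pacing}}\ \ge\ \gamma\,\kappa(B)\,\mathrm{Reward}^{\mathrm{LP}}\ \ge\ \gamma\,\kappa(B)\,\mathrm{Reward}^{\text{CBC-OPT}}.$$

The theorem rests on a sharp inequality for the one-dimensional recursion (2), proved in Appendix B.

**Lemma 1.** *If arm $i$ belongs to a class of Table 1 with entry $\gamma$, then*
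$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbf E\min(X_i^t,x_i)\ge\gamma x_i.$$

*Proof of Theorem 2.* The budgets are feasible, since $\sum_kf_kB_k\le(1-\delta)B+\delta B=B$.

Step 3 maintains $\hat s_i\le s_i$, so every nominee is active. We check that $\hat\pi_i\le\pi_i$, so that the step is well defined. If $\hat s_i=s_i$, this follows from $a_i\le\hat a_i$. If $\hat s_i=0$ and $s_i=1$, the arm is not pulled, and $\hat\pi_i=q_{ik}\le1-h_{ik}=\pi_i$.

Now condition on the whole context sequence. Given the history through Step 2, the next shadow states are independent Bernoulli variables with means $\hat\pi_i$. Each $\hat\pi_i$ depends only on $\hat s_i$, $\hat a_i$ and the context. The processes $(\hat s_i^t,\hat a_i^t)_t$ are therefore independent across arms. By induction using (2), shadow $i$ is active with probability $X_i^t$. If $k^t=k$, it is nominated with probability $\chi_{ik}\min(X_i^t,x_i)\le y_{ik}$. This gives the upper bound $R_k$.

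For the lower bound, fix $\tau\ge0$ and let $Z_\tau$ count the nominees with $r_{ik}>\tau$. Its mean $m$ is at most $B_k^{\mathrm{LP}}$, and its variance is at most $m$. With $\sigma=\sqrt B/2$ we have $B_k\ge(1-\delta)m+\sigma$. Since $(v-\sigma)^+\le v^2/(4\sigma)$ for all real $v$,
$$\mathbf E(Z_\tau-B_k)^+\le\delta m+\mathbf E(Z_\tau-m-\sigma)^+\le\Bigl(\delta+\frac1{4\sigma}\Bigr)m=(1-\kappa(B))\,m.$$
The reward of the round is $\int_0^\infty\min(Z_\tau,B_k)\,d\tau$. Its conditional mean is thus at least
$$\kappa(B)\sum_ir_{ik}\chi_{ik}\min(X_i^t,x_i).$$
Finally, $k^t$ is independent of the forecasts $X_i^t$. Take expectations over the contexts, average over $t$ and apply Lemma 1. ∎

### 4.4 Optimality of the Constants

In the $\rho$-scaled instance, $\kappa(\rho B)\to1$ and Pacing uses the budgets of COcc up to $O(\sqrt\rho)$. The next theorem, proved in Appendix C, shows that its worst-case asymptotic ratio is exactly $\gamma$ against both benchmarks.

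**Theorem 3.** *Fix a class of Table 1 with entry $\gamma$, and let $\zeta>0$. The class contains:*

*(i) a base instance with one arm and two contexts such that $\mathrm{Reward}^{\text{CBC-OPT}}\le(\gamma+\zeta)\,\mathrm{Reward}^{\mathrm{LP}}$ for every $\rho$;*

*(ii) a base instance with two arms and two contexts on which every policy with budgets $\rho B_k^{\mathrm{LP}}+o(\rho)$ has asymptotic ratio at most $\gamma+\zeta$ to $\mathrm{Reward}^{\text{CBC-OPT}}$.*

**Remark.** Theorem 1 uses the convention that copies of an arm share one LP solution. Over all CBBs, the ratio of COcc is $0$ without that convention. This follows from Theorem 3(ii) with $\gamma=0$, because there every optimal solution of the scaled LP gives the same budgets. We leave open whether an efficient algorithm with different budgets can beat $2\sqrt2-2$ against the optimal policy.

## 5 Fairness in CBB

Tang et al. measure fairness by the minimum over $k$ of the share of reward earned in context $k$, divided by $f_k$. To ask for fairness level $\varphi$, they add the constraints $R_k\ge\varphi f_k\sum_jR_j$ to the LP. Theorem 2 applies to every feasible solution, so it applies to this LP as well.

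**Corollary 1.** *Under the assumptions of Theorem 2 with $\gamma>0$, run Pacing on an optimal solution of the fairness-constrained LP, and suppose that its value is positive. Pacing earns at least $\gamma\kappa(B)$ times that value and has fairness index at least $\gamma\kappa(B)\varphi$.*

*Proof.* Context $k$ earns at least $\gamma\kappa(B)R_k\ge\gamma\kappa(B)\varphi f_k\sum_jR_j$, while the total reward is at most $\sum_jR_j$. ∎

## Appendix A: Proof of Theorem 1

**Outline.** There are three types, $\mathsf A$, $\mathsf C$ and $\mathsf F$. Almost all of the value comes from pulling $\mathsf A$ in context 1, where $\mathsf C$ outranks it. The LP limits the number of active $\mathsf C$ arms by tiring them in context 2. There, however, $\mathsf F$ outranks $\mathsf C$ and often exhausts the budget. We show that every affordable allocation leaves enough active $\mathsf C$ arms to block $\mathsf A$.

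### A.1 An Adversarial Instance

Fix an even integer $L\ge100$, and put
$$\epsilon=L^{-3},\qquad n=L^4,\qquad\omega=\frac{10\epsilon}{n-10},\qquad B=\frac{11+2L^{-1}-L^{-3}}n\le\frac{11.02}n.$$
Let $f_1=1-\epsilon$, $f_2=\epsilon$ and $h_{ik}=0$. A small $\eta\in(0,\frac12)$ will be chosen later.

| Arm | $q_i$ | $p_{i1}$ | $r_{i1}$ | $p_{i2}$ | $r_{i2}$ |
|---|---|---|---|---|---|
| $\mathsf A$ | $L^{-5}$ | $1$ | $1+L^2$ | $0$ | $2$ |
| $\mathsf C$ | $\eta\omega$ | $0$ | $1+\omega$ | $\eta$ | $2+\omega$ |
| $\mathsf F$ | $\frac{\epsilon}{L-1}$ | $0$ | $0$ | $1$ | $3+\frac2{L-1}$ |

### A.2 The LP Solution

Set $(v_{\mathsf A},v_{\mathsf C},v_{\mathsf F})=(L^2,1/\eta,2)$ and $g_{ik}=r_{ik}-1-p_{ik}v_i$. The pairs $(g_{i1},g_{i2})$ are $(0,1)$, $(\omega,\omega)$ and $(-1,\frac2{L-1})$, respectively. In each case $\sum_kf_kg_{ik}^+=q_iv_i$. By the balance equation in (1),
$$\sum_kf_k(r_{ik}-1)y_{ik}=\sum_kf_kg_{ik}y_{ik}+q_iv_i(1-x_i)\le q_iv_i.$$
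The objective is therefore at most $B+\sum_iq_iv_i$. Equality holds exactly when the whole budget is spent on active arms, $y_{ik}=x_i$ wherever $g_{ik}>0$, and $y_{\mathsf F1}=0$.

These conditions force $x_{\mathsf C}=10/n$ and $x_{\mathsf F}=1/L$, so these two arms spend $10/n$ and $1/n$. Arm $\mathsf A$ must spend the rest:
$$\epsilon x_{\mathsf A}+L^{-5}(1-x_{\mathsf A})=2L^{-5}-L^{-7}.$$
Hence $x_{\mathsf A}=L^{-2}$ and $\chi_{\mathsf A1}=L^{-3}(1-L^{-2})/(1-\epsilon)\le L^{-3}$. This solution is feasible, so it is the unique optimum. Its value is at least $q_{\mathsf A}v_{\mathsf A}=L/n$.

In context 2, active $\mathsf F$ arms have strictly the highest index. In context 1, active $\mathsf C$ arms have strictly the highest index, because the index of $\mathsf A$ is at most $(1+L^2)/L^3<1$.

### A.3 Every Budget Allocation Blocks Type $\mathsf A$

Let $\varepsilon_0=1/(12(1+L^2))$. We claim that $\eta$ can be chosen so that, for all large $\rho$ and $t$ and all feasible $\vec B$,
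$$\Pr[\text{at most }B_1\text{ arms of type }\mathsf C\text{ are active in round }t]\le\varepsilon_0.\tag{3}$$

Generate the transitions from independent uniform variables $U$, one for each arm and round. An inactive arm recovers if $U<q_i$, which we call a *recovery mark*. A pulled active arm drops out if $U>1-p_{ik}$, which we call a *dropout mark*. For type $\mathsf C$ the two marks are disjoint. We define an indicator $I_t$ of the rounds in which $\mathsf C$ arms may be tired, and write $\iota$ for its mean.

*Case 1: $B_2>1.2\rho/L$.* Then $f_2B_2>1.2\rho/n$, so $B_1<9.9\rho/n$. Let $I_t=\mathbb I\{k^t=2\}$. We have $\iota=\epsilon$ and $\omega/(\omega+\iota)=10/n$.

*Case 2: $B_2\le1.2\rho/L$.* Feasibility gives $B_1<12\rho/n$. Call a round *rested* if the previous $G=5L^3/4$ contexts all equal 1. This has probability $(1-\epsilon)^G\ge1/4$.

In a rested round, every $\mathsf F$ arm with a recovery mark in those $G$ rounds is active. Each has such a mark independently, with probability at least $1-e^{-1.25/L}\ge1.24/L$. With probability $1-o(1)$ as $\rho\to\infty$, more than $1.2\rho/L$ of them are active, and no $\mathsf C$ arm is pulled in context 2. Let $I_t=\mathbb I\{k^t=2\text{ and }t\text{ is not rested}\}$. Then $\iota\le3\epsilon/4$ and $\omega/(\omega+\iota)\ge13/n$.

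In both cases,
$$\frac\omega{\omega+\iota}\ge\frac{B_1}\rho+\frac{0.1}n.\tag{4}$$

Fix a window of $W$ rounds before round $t>W+G$. By a union bound, with probability $1-o(1)$ the $\mathsf C$ arms drop out within the window only in rounds with $I=1$. On this event, a $\mathsf C$ arm is active in round $t$ if it has a recovery mark in the window and no later dropout mark in a round with $I=1$. Given the contexts, this condition on the marks holds independently across arms. Splitting by the last recovery mark, its probability is
$$Y_W=\eta\omega\sum_{m=0}^{W-1}\prod_{j=1}^m(1-\eta\omega-\eta I_{t-j}).$$
By Chebyshev's inequality, the active fraction of type $\mathsf C$ is at least $Y_W-0.01/n$ with probability $1-o(1)$, uniformly in $t$ and $\vec B$.

Extend the contexts to negative times, so that $Y_\infty$ is defined. The sequence $(I_t)$ is stationary and finitely dependent, so it obeys the strong law of large numbers. Almost surely, for each $\tau>0$, the product with $m=\lfloor\tau/\eta\rfloor$ tends to $e^{-(\omega+\iota)\tau}$ as $\eta\to0$. Fatou's lemma gives
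$$\liminf_{\eta\to0}Y_\infty\ge\omega\int_0^\infty e^{-(\omega+\iota)\tau}\,d\tau=\frac\omega{\omega+\iota}.$$
Choose $\eta$ small and then $W$ large so that, in both cases, $Y_W\ge\omega/(\omega+\iota)-0.05/n$ with probability at least $1-\varepsilon_0/2$. Together with (4), this proves (3).

### A.4 Comparing the Rewards

By (3), pulls of $\mathsf A$ in context 1 earn at most $\varepsilon_0(1+L^2)\cdot12\rho/n=\rho/n$ per round. Every other pull earns at most $4$, so these contribute at most $4\rho B\le45\rho/n$. Thus $\mathrm{Reward}(\vec B)\le46\rho/n$ for every feasible $\vec B$.

By Theorem 2, $\mathrm{Reward}^{\text{CBC-OPT}}\ge0.8L\rho/n$ for large $\rho$. The ratio is at most $58/L$, and $L$ can be taken arbitrarily large. ∎

## Appendix B: Proof of Lemma 1

**Outline.** We first show that all-or-nothing fatigue is the worst case. We then prove the bound $2\sqrt2-2$, using convexity when fatigue is weak and second moments when it is strong. Last, we treat the two classes with constant $1-1/e$.

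We drop the index $i$, and the remaining notation is local to this appendix. Let $z=X/x$, $D=p_k\chi_k\in[0,1]$ and $d=\mathbf ED$. A prime denotes the value in the next round. We must bound the long-run average of the *loss* $\mathbf E(1-z)^+$ by $1-\gamma$.

### B.1 Reduction to Bernoulli Fatigue

Suppose that $q$ and $h$ do not depend on the context, or that $h=0$. Put $C=q_k+h_k\in[0,1]$, $c=\mathbf EC>0$ and $\theta=d/c$. The balance equation says that $\mathbf E[q_k]/x=c+d$. In both cases (2) becomes
$$z'=z+C(1+\theta-z)-D\min(z,1).\tag{5}$$
This map preserves $[0,1+\theta]$ for all $(C,D)\in[0,1]^2$. If $d=0$, then $z\to1$ almost surely and the loss vanishes. We therefore assume $d>0$.

**Lemma 2.** *In (5), replace $(C,D)$ by $(\tilde C,\tilde D)\in[0,1]^2$, drawn independently in each round with $\mathbf E[(\tilde C,\tilde D)\mid C,D]=(C,D)$. This does not increase $\sum_{t\le T}\mathbf E\min(z^t,1)$.*

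*Proof.* Let $V_T(z)$ be this sum for the new chain started at $z$, with $V_0=0$. We show by induction that $V_T$ is concave, nondecreasing and $(1/d)$-Lipschitz. For $0\le y\le z\le1+\theta$, define
$$F(z,y)=y+\mathbf E\,V_T\bigl(z+\tilde C(1+\theta-z)-\tilde Dy\bigr).$$
This function is jointly concave and nondecreasing in $z$. It is also nondecreasing in $y$, because $\mathbf E\tilde D=d$. Hence $V_{T+1}(z)=F(z,\min(z,1))$ is concave and nondecreasing. Its slope on $[0,1]$ is at most $1+\mathbf E[1-\tilde D]/d=1/d$, and concavity extends this bound to the whole interval.

The right side of (5) is affine in $(C,D)$. Jensen's inequality and a second induction on $T$ now show that the sum for the original chain is at least $V_T$. ∎

### B.2 The Constant $2\sqrt2-2$

Here $C=c$ is constant. By Lemma 2 we may take $D$ to be Bernoulli with mean $d$. Put $a=1-c$ and $b=1-d$. If $d=1$, then $z'\ge1$ and the loss vanishes, so assume $d<1$.

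The map (5) is $1$-Lipschitz when $D=1$, and it contracts by the factor $a<1$ when $D=0$. The chain therefore converges to a unique stationary law, under which we now work. Let $u=1-z$ and $w=\theta+u\ge0$. Then
$$w'=aw+D(1-u^+),\qquad u'=au-d+D(1-u^+).\tag{6}$$
The loss is $\ell=\mathbf Eu^+$. We must show that $\ell\le3-2\sqrt2$, and we may assume $\ell>0$. Taking means in (6) gives $\mathbf Eu=-\theta\ell$, so
$$\mathbf Eu^-=(1+\theta)\ell.\tag{7}$$

Looking back to the last round with $D=1$, we obtain
$$w\overset{\text{law}}=a^GZ,\qquad\Pr[G=j]=db^j\quad(j\ge0).\tag{8}$$
Here $0^0=1$, and $Z$ is independent of $G$ with the law of $aw+1-u^+$.

#### Case 1: $\theta\le1$

Write $aw+1-u^+=\theta+b-\Delta$, where $\Delta=cu^++au^-\ge0$. By (8), $u\le b$. Also $au^-\le a\theta=\theta-d\le b$. Thus $\Delta\in[0,b]$, and (7) gives $\mathbf E\Delta=(\theta+b)\ell$.

The function $H(v)=\mathbf E\bigl(a^G(\theta+b-v)-\theta\bigr)^+$ is convex, and $H(b)=0$. Hence
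$$\ell=\mathbf EH(\Delta)\le H(0)\Bigl(1-\frac{(\theta+b)\ell}b\Bigr),\qquad\text{so}\qquad\frac1\ell\ge1+\frac1{H(0)}+\frac\theta b.$$
Since $1/(3-2\sqrt2)=3+2\sqrt2$, it suffices to prove
$$\frac1{H(0)}+\frac\theta b\ge2+2\sqrt2=4.828\ldots\tag{9}$$

Let $J\ge1$ be the number of indices $j\ge0$ with $a^j(\theta+b)>\theta$. Using $d(\theta+b)=\theta(1-ab)$,
$$H(0)=\sum_{j<J}db^j\bigl(a^j(\theta+b)-\theta\bigr)=\theta b^J(1-a^J).$$

*Suppose $J=1$.* Then $H(0)=db$. Since $\theta\ge d$, the left side of (9) is at least $(1+d^2)/(d(1-d))$. This is at least $2+2\sqrt2$, because
$$1+d^2-(2+2\sqrt2)\,d(1-d)=\bigl((1+\sqrt2)d-1\bigr)^2.$$

*Suppose $J\ge2$.* Let $S(v)=\sum_{j<J}v^j$, with derivative $\dot S$. We claim that $S^2\le4\dot S$ on $[0,1]$. The terms of $S^2$ of degree at most $J-2$ sum to $\dot S$. By symmetry of the coefficients, the terms of degree at least $J$ sum to at most $\dot S$. The middle term is $Jv^{J-1}\le2(J-1)v^{J-2}\le2\dot S$. This proves the claim.

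It follows that $\psi(v)=1/S(1-v)=v/(1-(1-v)^J)$ has derivative at least $1/4$ on $(0,1]$. Put $\beta=b^J$. Since $c\ge d$,
$$\frac1{H(0)}=\frac{\psi(c)}{d\beta}\ge\frac{\psi(d)+(c-d)/4}{d\beta}=\frac1{\beta(1-\beta)}+\frac{1/\theta-1}{4\beta}.$$
If $\beta\le1/4$, this is at least $16/3$ and (9) holds. Otherwise we use $\theta/b\ge\theta$ and $\frac1{4\beta\theta}+\theta\ge\beta^{-1/2}$ to get
$$\frac1{H(0)}+\frac\theta b\ge\frac1{\beta(1-\beta)}+1-\Bigl(1-\frac1{2\sqrt\beta}\Bigr)^2.$$
For $1/4\le\beta\le2/3$ the right side is at least $4+0.84$. For $2/3\le\beta<1$ it is at least $4.5+0.75$. This proves (9).

#### Case 2: $\theta>1$

**A second-moment identity.** Let $M_\pm=\mathbf E(u^\pm)^2$. Given $u$, the variable $u'$ has mean $au-du^+$ and variance $db(1-u^+)^2$. Equating $\mathbf E(u')^2$ and $\mathbf Eu^2$ gives
$$A_+M_++A_-M_-=db(1-2\ell),\tag{10}$$
where $A_+=1-(a-d)^2-db$ and $A_-=1-a^2$. The coefficients satisfy
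$$
\begin{gathered}
A_+=b(d+2c)+d^2-c^2\ge db\Bigl(1+\frac2\theta\Bigr),\qquad A_-=c(2-c)\ge db\,\frac2\theta,\\
\frac{A_-}{1-a^2b}=\frac{1+a}{1+a+\theta a^2}\ge\frac2{2+\theta}.
\end{gathered}\tag{11}
$$
The first two bounds use $d>c$, and the third uses $1+a\ge2a^2$.

**Lower bounds on the moments.** Let $m=\Pr[u\le0]$, which lies in $(0,1)$ by (7), and let $n=(1+\theta)\ell$. Cauchy–Schwarz gives $M_+\ge\ell^2/(1-m)$.

For $M_-$ we use (8). Given $Z$, the event $w\le\theta$ says that $G$ is at least some threshold. The geometric law is memoryless. So, conditionally on $w\le\theta$, the variable $w$ is again distributed as $a^G$ times an independent nonnegative variable. Its conditional variance divided by its squared conditional mean is therefore at least
$$\frac{\mathbf Ea^{2G}}{(\mathbf Ea^G)^2}-1=\frac{(1-ab)^2}{d(1-a^2b)}-1=\frac{bc^2}{d(1-a^2b)}.$$
That conditional mean is $\theta-n/m$ by (7). Consequently
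$$M_-\ge\frac{n^2}m+\frac{bc^2}{d(1-a^2b)}\cdot\frac{(\theta m-n)^2}m.$$
Substitute both bounds into (10), divide by $db$ and apply (11):
$$1-2\ell\ge\Bigl(1+\frac2\theta\Bigr)\frac{\ell^2}{1-m}+\frac2\theta\cdot\frac{n^2}m+\frac2{2+\theta}\cdot\frac{(m-n/\theta)^2}m.$$

**Eliminating $m$.** Put
$$g=\frac2{2+\theta}\in\Bigl(0,\frac23\Bigr),\qquad\Gamma=\frac{(2-g)^2}{2(1-g)}=2+\frac{g^2}{2(1-g)}.$$
Expanding the square, the last inequality reads
$$1-2\ell\ge\frac{\ell^2}{(1-g)(1-m)}+\frac{\Gamma^2\ell^2}{gm}+gm-\frac{g(2-g)}{1-g}\,\ell.$$
Add $0.36=0.36(1-m)+0.36m$ to both sides. Apply the AM–GM inequality to the terms in $1-m$, and again to the terms in $m$. Since $2\Gamma-\frac{g(2-g)}{1-g}=2(2-g)$, we obtain
$$1.36\ge2\ell\,\Phi,\qquad\Phi=3-g+\alpha+\nu\Gamma,\qquad\alpha=\frac{0.6}{\sqrt{1-g}},\qquad\nu=\sqrt{1+\frac{0.36}g}-1.$$

**Bounding $\Phi$.** We show that $\Phi\ge3.97$. If $g\le0.4$, then $\alpha\ge0.6+0.3g$, $\nu\ge0.37$ and $\Gamma\ge2$, so $\Phi\ge4.06$.

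Otherwise write $g=0.6+v$ with $v\in[-\frac15,\frac1{15}]$. The functions $\alpha$ and $\Gamma$ are convex in $g$. So is $\nu$, because $1+\nu$ is log-convex. Their tangents at $g=0.6$ give, on this interval,
$$\alpha\ge0.948+1.186v,\qquad\nu\ge0.2648-0.395v,\qquad\Gamma\ge2.45+2.625v.$$
All three right sides are positive, so
$$\Phi\ge3.99676-0.08665v-1.036875v^2.$$
This concave quadratic exceeds $3.97$ at both endpoints, and hence on the whole interval.

We conclude that $\ell\le0.68/3.97<0.1713<3-2\sqrt2$.

### B.3 The Constant $1-1/e$

**No idle dropout.** By Lemma 2 we may assume $(C,D)\in\{0,1\}^2$. The variable $w=1+\theta-z$ satisfies $w'\le(1-C)w+D$. It is thus dominated by the chain $Q'=(1-C)Q+D$ started at the same point, and $(1-z)^+\le\min(1,(Q-\theta)^+)$.

The chain $Q$ converges in law to an integer-valued variable with mean $\theta$. For integers $j\ge1$, stationarity gives
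$$\Pr[Q>j]=\Pr[C=0,D=0]\Pr[Q>j]+\Pr[C=0,D=1]\Pr[Q>j-1].$$
The tail probabilities are therefore geometric. They sum to $\theta$, so $\Pr[Q>j]=\theta\lambda(1-\lambda)^j$ for all $j\ge0$ and some $\lambda\in(0,1]$. Write $\theta=j+v$ with $j$ an integer and $v\in[0,1)$. The long-run loss is at most
$$\int_\theta^{\theta+1}\Pr[Q>\tau]\,d\tau=\theta\lambda(1-\lambda)^j(1-v\lambda)\le\theta\lambda e^{-\theta\lambda}\le\frac1e.$$

**Context-independent recovery.** Let $M=h_k+D\in[0,1]$ and $\lambda=\mathbf EM$, so that $q/x=q+\lambda$. If $\lambda=0$, then $z\to1$. Otherwise put $y=\min(z,1)$. Since $1-q-h_k\ge0$, (2) gives
$$z'\ge q+\lambda+(1-q-M)y\ge\lambda+(1-M)y.$$
Hence $y$ dominates the chain $\tilde y'=\min(1,\lambda+(1-M)\tilde y)$ started at $0$.

This update is concave and nondecreasing in $\tilde y$, and concave in $M$. So the value of the chain at any time is concave in each earlier draw of $M$. By Jensen's inequality, replacing the draws one at a time by Bernoulli variables of mean $\lambda$ does not increase $\mathbf E\tilde y^t$.

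The Bernoulli chain converges in law to $\min(1,\lambda G)$, where now $G\ge1$ is geometric with mean $1/\lambda$. With $j=\lfloor1/\lambda\rfloor$, the long-run loss is at most
$$\mathbf E(1-\lambda G)^+=\mathbf E(\lambda G-1)^+=j\lambda(1-\lambda)^j\le\frac1e.$$
The classes with $\gamma=0$ need no proof, so Lemma 1 follows. ∎

## Appendix C: Proof of Theorem 3

**Outline.** The classes are nested, so four instances cover Table 1. Each makes the supply of active volunteers fluctuate against a fixed budget. For part (ii) we add a reliable arm that the LP narrowly rejects, following the idea of the $5/6$ instance.

### C.1 Instances with One Arm

In each instance $r_1=p_1=0$ and $r_2=1$. Let $x$ solve the balance equation with $y_2=x$, and set $B=f_2x$. The scaled LP has value $\rho B$, and every feasible allocation has $B_2\le\rho x$. It suffices to bound the average reward per context-2 round, divided by $\rho x$.

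**Constant recovery, no idle dropout.** Take $q=1$, $h=0$, $p_2=1$ and $f_2=d$, so that $x=1/(1+d)$. No arm can earn a reward in two consecutive rounds. Within a maximal run of context 2, credit $\rho x$ to the odd positions and $\rho(1-x)$ to the even positions. The credits dominate the reward on every prefix of the run.

A fraction $1/(1+d)$ of the context-2 rounds are in odd positions. The ratio is therefore at most $(1+d^2)/(1+d)$. This equals $5/6$ at $d=1/2$. We take $d=\sqrt2-1$, where it equals $2\sqrt2-2$.

In the remaining instances $f_1=\epsilon$, where $1/\epsilon$ is a large integer. Let $G\ge1$ be the number of rounds since context 1 last occurred. In the long run, $G$ is geometric with mean $1/\epsilon$ and independent of the current context.

**Variable recovery, no idle dropout.** Take $q_1=1$, $q_2=0$, $h=0$ and $p_2=1$, so that $x=\epsilon$. A run of context 2 earns at most $\rho\epsilon$ per round and at most $\rho$ in total. Credit $\rho\epsilon$ to each of its first $1/\epsilon$ rounds. The ratio is at most $\Pr[G\le1/\epsilon]$, which tends to $1-1/e$ as $\epsilon\to0$.

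**Constant recovery, variable idle dropout.** Take $q=\epsilon^2$, $h_1=1-\epsilon^2$ and $h_2=p_2=0$, so that $q/x=\epsilon(1+\epsilon-\epsilon^2)$. Given the contexts, an arm is active with probability at most $qG$. By Jensen's inequality the ratio is at most $\mathbf E\min(1,qG/x)$. Since $\epsilon G$ converges in law to a unit exponential, this tends to $1-1/e$.

**Variable recovery, constant idle dropout.** Take $q_1=h=1/2$ and $q_2=p_2=0$, so that $x=\epsilon/(1+\epsilon)$. Given the contexts, an arm is active with probability $2^{-G}$. The ratio is at most
$$\mathbf E\min(1,2^{-G}/x)\le\epsilon\bigl(\log_2(1/x)+2\bigr),$$
which tends to $0$. This proves (i).

### C.2 Adding a Reliable Arm

Take one of the instances above with ratio at most $\gamma+\zeta'$, where $\zeta'\in(0,1)$. Add an arm with $q=1$ and $h=p=0$ that earns $1-\zeta'$ in context 1 and nothing in context 2. This arm belongs to every class.

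The base LP still has value $B$. Every optimal solution spends the whole budget on the first arm in context 2, so $B_1^{\mathrm{LP}}=0$. By Section C.1, a policy with $B_1=o(\rho)$ earns at most $(\gamma+\zeta')\rho B+o(\rho)$.

All four instances have $B\le f_1$. The allocation $(\lfloor\rho B/f_1\rfloor,0)$ can therefore be spent entirely on copies of the new arm, which earns $(1-\zeta')\rho B-O(1)$. The asymptotic ratio is at most $(\gamma+\zeta')/(1-\zeta')$, and this is at most $\gamma+\zeta$ for small $\zeta'$. This proves (ii). ∎
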